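# Exact Minimax Risk of Wavelet Density Estimation for Functional Stationary and Ergodic Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the cost of dependence in estimating the marginal density of a functional time series. The density has a known bound $C_f$. It lies in the intersection of a Besov ball and a weak Besov ball of radius $R$, indexed by $\theta\in(0,1)$, for a basis satisfying a sup-norm condition. No mixing is assumed. We require only that the $q$-step predictive laws have densities, for a known lag $q=o(n)$. Let $D_n$ be the mean squared distance between the average of these densities and the marginal density. One adaptive estimator has mean integrated squared error at most a constant times
$$\frac R\theta\Big(\frac{2\theta C_f\,q\ln(n/q)}{n}\Big)^{\theta}+D_n .$$
The constant is $1+o(1)$ if the average converges uniformly in mean square, at any speed, or if one of the two terms is negligible. For the Haar basis, $C_f>1$ and any vanishing bound on $D_n$, we prove a minimax lower bound with the same constant. For processes started out of equilibrium, under the uniformity condition, the exact Haar risk is given by a larger, non-additive formula, attained by the same estimator. We also show that no estimator attains the rate stated by Didi, Al Harby and Bouzebda under ergodicity alone.

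**Keywords:** density estimation; functional data; stationarity; ergodicity; wavelet thresholding; martingale differences; exact minimax risk; long-range dependence

**MSC:** 62G07; 62G20; 62C20; 60G10; 60G42

## 1. Introduction

Functional observations are often recorded in time order, as daily curves or as consecutive pieces of one long trajectory, and they are then rarely independent. Wavelet methods for such data rest on the bases that Goh [1] constructed in Hilbert spaces of functions. With these bases, Chesneau, Kachour and Maillot [2] adapted the thresholding estimator of [3] to independent functional observations. Using the maxiset theory of [4], they bounded its mean integrated squared error (MISE) by $C(\ln n/n)^\theta$ on the intersection of a Besov space and a weak Besov space.

Didi, Al Harby and Bouzebda [5, Theorem 1] state the same bound for stationary ergodic processes; see [6] for continuous time. They assume that one-step conditional densities exist and that their average converges to the marginal density. Their proof discards the error of this average, in their Equations (47) and (59), although it is only known to be $o(1)$. Ergodic averages may converge arbitrarily slowly [7], and density estimation from general ergodic samples has known obstructions [8]. Proposition 1 below shows that the statement fails for every estimator. The problem is therefore to find the true risk.

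Under quantitative weak dependence, adaptive rates are obtained in [9,10], and oracle inequalities with leading constant one in [11]. For kernel estimators and linear processes, Hall and Hart [12] found that long memory adds a separate term to the MISE. Exact minimax constants over weak $\ell_p$ balls are known in the Gaussian sequence model [13], where thresholds based on the false discovery rate attain them adaptively [14,15]. None of these works gives the exact minimax risk under dependence for the classes of [2,5].

Our purpose is to compute this risk. We keep the known density bound of [5] and work with bases whose levels grow geometrically. The contributions are as follows.

1. One-step conditional densities are replaced by $q$-step ones, for any known $q=o(n)$. This matters for functional data, since the one-step assumption fails for consecutive pieces of a continuous path with atomless marginal law.
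2. In the worst case, dependence acts in exactly two ways. It reduces the sample size to $n/q$, and it adds the error $D_n$ of the ergodic average with coefficient one. The order of the upper bound needs no further assumption. The exact constant needs a uniform convergence condition, without a rate, only when the two terms are comparable. The lower bound is for the Haar basis.
3. Additivity is a consequence of stationarity. Out of equilibrium, and under the uniform convergence condition, we find a different exact formula.

Section 2 recalls the bases and function classes. Section 3 defines the estimator and gives the upper bound. Section 4 contains the minimax results, Section 5 two applications, and Section 6 some remarks. The proofs are in Section 7.

## 2. Multiresolution Analysis

Let $\mathbf S$ be a complete separable metric space with a $\sigma$-finite Borel measure $\nu$. Let $\mathbf H$ be a closed subspace of the real space $L^2(\nu)$, with norm $\|\cdot\|$. Unless indicated otherwise, integrals of functions on $\mathbf S$ are with respect to $\nu$.

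The construction of [1] starts from an orthonormal basis $(e_j)$ and increasing finite index sets $\mathcal I_k$. It produces $j_0=|\mathcal I_0|$ scaling functions and, at level $k$, an orthonormal family of wavelets spanning the same space as $\{e_j:j\in\mathcal J_k\}$, where $\mathcal J_k=\mathcal I_{k+1}\setminus\mathcal I_k$. We list these functions level by level as $\psi_1,\psi_2,\dots$, scaling functions first, and write
$$f=\sum_{j\ge1}\beta_j\psi_j,\qquad \beta_j=\langle f,\psi_j\rangle .$$
The upper bounds use only orthonormality and the following condition.

**(E)** There is $C_0$ such that $\sum_{j\le l}\psi_j(\mathbf x)^2\le C_0\,l$ for all $l\ge1$ and $\mathbf x\in\mathbf S$.

If $\nu$ is an atomless probability, such as Wiener measure, then $(\mathbf S,\nu)$ is isomorphic modulo null sets to $[0,1)$. We call the transported Haar system the *Haar basis* of $\mathbf H=L^2(\nu)$. It satisfies (E) with $j_0=1$ and $C_0=2$. It is a basis of the type above: take the Haar functions as the $e_j$, with one node in each dyadic interval. It also satisfies conditions (E.1) and (E.2) of [5].

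### Besov Space

**Definition 1** (Besov ball). $f\in\mathcal B^s_\infty(L)$ if $\sum_{j>l}\beta_j^2\le L\,l^{-2s}$ for every $l\ge j_0$.

**Definition 2** (Weak Besov ball). $f\in\mathcal W^r(R)$ if $\#\{j>j_0:|\beta_j|\ge u\}\le R\,u^{-r}$ for every $u>0$.

**Remark 1.** Suppose that the levels grow geometrically, meaning $|\mathcal I_{k+1}|\le C|\mathcal J_k|$ and $|\mathcal J_{k+1}|\le C|\mathcal J_k|$. Then every index of level $k$ is of order $|\mathcal J_k|$, so the unions of these balls over all radii are the spaces of [2,5]. The sum of the squared wavelets of level $k$ equals $\sum_{j\in\mathcal J_k}e_j^2$. Hence (E) follows from condition (E.2) of [5] when the scaling functions are bounded.

## 3. Problem Definition of the Density Estimation

We observe $\mathbf X_1,\dots,\mathbf X_n$ from an $\mathbf S$-valued process adapted to a filtration $(\mathcal F_i)_{i\in\mathbb Z}$. Fix a known constant $C_f$. For $\theta\in(0,1)$ and $R,L>0$, put $r=2(1-\theta)$ and
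$$\Theta=\big\{f\in\mathbf H:\ f\text{ is a density},\ f\le C_f,\ f\in\mathcal B^{\theta/2}_\infty(L)\cap\mathcal W^{r}(R)\big\}.$$
Let $q=q_n\ge1$ be a known integer with $m=n/q\to\infty$.

**(C.0$_q$)** Given $\mathcal F_{i-q}$, the variable $\mathbf X_i$ has a jointly measurable conditional density $f_i$ with respect to $\nu$.

The case $q=1$ is condition (C.0) of [5]. Define
$$\bar f_n=\frac1n\sum_{i=1}^nf_i,\qquad D_n=\mathbb E\|\bar f_n-f\|^2,\qquad \omega_n=\operatorname*{ess\,sup}_{\mathbf x}\ \mathbb E\big(\bar f_n(\mathbf x)-f(\mathbf x)\big)^2 .$$
Condition (C.1) of [5] asks that $\bar f_n(\mathbf x)\to f(\mathbf x)$ almost surely and in $L^2$. The condition $\omega_n\to0$ is the uniform version of its $L^2$ part.

### 3.1. Density Function Estimator

Set
$$N=\Big\lfloor\frac m{\sqrt{\ln m}}\Big\rfloor,\quad \ell=\ln N,\quad K=C_f\big(1+(\ln m)^{-1/8}\big),\quad \sigma^2=\frac Km,\quad M=e^{3\sqrt\ell}.$$
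Let $\bar h=\lfloor\sqrt{2\ell}\rfloor+1$ and $a_h=h\sigma/K$. Define
$$w(s)=\begin{cases}s,&s\le0,\\ \ln(1+\min(s,1)),&s>0,\end{cases}\qquad \kappa(s)=(e^s-1-s)\mathbb 1_{\{s<0\}} .$$
For $\psi=\pm\psi_j$, let $Y_0(\psi)=n^{-1}\sum_i\psi(\mathbf X_i)$ and, for $1\le h\le\bar h$,
$$Y_h(\psi)=\frac1{na_h}\sum_{i=1}^nw\big(a_h\psi(\mathbf X_i)\big)-\frac K{a_h}\int\kappa(a_h\psi)+\frac{Ka_h}2 .$$
The function $w$ is a one-sided variant of Catoni's influence function [16]. Its form was suggested by the duality method of [17]. The corrected coefficients are
$$Z(\psi)=\min_{0\le h\le\bar h}Y_h(\psi),\qquad Z_j=Z(\psi_j)_+-Z(-\psi_j)_+ . \tag{1}$$
Since $Z(\pm\psi_j)\le\pm Y_0(\psi_j)$, at most one of the two positive parts is nonzero, and $Z_j$ lies between $0$ and $Y_0(\psi_j)$.

Write $\operatorname{st}(z,t)=\operatorname{sgn}(z)(|z|-t)_+$. For integers $k\ge1$ and $j\le N$, put
$$x_j(k)=\sqrt{2\ln_+(j/k)},\qquad \widehat\beta_j(k)=\operatorname{st}\big(Z_j,\sigma x_j(k)\big).$$
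Let $\widehat k$ be the largest $k\ge1$ such that
$$\#\{j\le N:|\widehat\beta_j(k)|\ge\sigma\}\ge M^2k, \tag{2}$$
with $\widehat k=1$ if there is none. This is a conservative step-up rule in the spirit of [14,15]. The estimator is
$$\widehat f_n=\sum_{j\le N}\widehat\beta_j(\widehat k)\,\psi_j . \tag{3}$$

### 3.2. Estimation Procedure Steps

1. Compute the corrected coefficients (1).
2. Select $\widehat k$ by (2).
3. Apply soft thresholding and reconstruct by (3).

The procedure uses $C_f$ and $q$. It does not use $\theta$, $R$, $L$, $D_n$ or the conditional densities. Put
$$\rho=\rho(m)=\frac R\theta\Big(\frac{2\theta C_f\ln m}{m}\Big)^\theta,\qquad \eta_n=\min\Big\{\omega_n,\Big(\frac{D_n}\rho\Big)^{\theta/2},\Big(\frac\rho{D_n}\Big)^{\theta/2}\Big\}\le1 .$$

**Theorem 1.** *Assume* (E). *For every strictly stationary process that satisfies* (C.0$_q$) *and has marginal density $f\in\Theta$,*
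$$\mathbb E\|\widehat f_n-f\|^2\le\big(1+o(1)+C\sqrt{\eta_n}\big)\,\big(\rho(n/q)+D_n\big). \tag{4}$$
*The constant $C$ depends only on $(\theta,R,L,C_f,C_0,j_0)$. The term $o(1)$ depends only on these parameters and on $m=n/q\to\infty$.*

Thus the MISE is always $O(\rho+D_n)$. It is at most $(1+o(1))(\rho+D_n)$ if $\omega_n\to0$, or $D_n/\rho\to0$, or $D_n/\rho\to\infty$. The conditional densities need not be bounded or smooth.

## 4. Problem Definition of the Minimax Estimation

We first show that a term measuring dependence is unavoidable, even for a fixed process.

**Proposition 1.** *Take the Haar basis and $C_f\ge3/2$. There are two stationary ergodic processes, with laws $\mathbb P$ and $\mathbb Q$, that satisfy* (C.0) *and* (C.1) *of* [5], *whose marginal densities $f_{\mathbb P},f_{\mathbb Q}\le C_f$ have finite Haar expansions, and such that*
$$\mathbb E_{\mathbb P}\|\widetilde f_n-f_{\mathbb P}\|^2+\mathbb E_{\mathbb Q}\|\widetilde f_n-f_{\mathbb Q}\|^2\ge\frac c{\ln n}$$
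*for some $c>0$, every $n\ge2$ and every estimator $\widetilde f_n$.*

In particular, Theorem 1 of [5] does not hold as stated.

### 4.1. Stationary Processes

Let $\mathcal R_n(q,\delta,\bar\omega)$ be the minimax MISE over strictly stationary ergodic processes that satisfy (C.0$_q$), have marginal density in $\Theta$, and have $D_n\le\delta$ and $\omega_n\le\bar\omega$.

**Theorem 2.** *Take the Haar basis and $C_f>1$. Let $q=o(n)$, $0\le\delta_n\to0$ and $2\delta_n\le\bar\omega_n\le\infty$. Then, for large $n$,*
$$(1-o(1))(\rho+\delta_n)\le\mathcal R_n(q,\delta_n,\bar\omega_n)\le C(\rho+\delta_n).$$
*If moreover $\bar\omega_n\to0$, or $\delta_n/\rho\to0$, or $\delta_n/\rho\to\infty$, then*
$$\mathcal R_n(q,\delta_n,\bar\omega_n)\sim\frac R\theta\Big(\frac{2\theta C_f\,q\ln(n/q)}{n}\Big)^{\theta}+\delta_n , \tag{5}$$
*and $\widehat f_n$ attains this risk.*

Over these classes, the rate $(\ln n/n)^\theta$ is therefore attainable if and only if $q=O(1)$ and $\delta_n=O((\ln n/n)^\theta)$.

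### 4.2. Processes Started Out of Equilibrium

Now let the target $f$ differ from the law of the observations. An example is an ergodic system with invariant density $f$, started from a given state. The quantities $D_n$ and $\omega_n$ are defined as before, but $\bar f_n-f$ need not be centered. A related perturbation problem for location and linear models is studied in [18]. Define $\Psi_\theta$ on $[0,\infty)$ by
$$\Phi_\theta(v)=2\theta\int_1^v(u-1)u^{2\theta-2}\,du,\qquad \Psi_\theta\big(\Phi_\theta(v)\big)=v^{2\theta},\qquad v\ge1 .$$

**Theorem 3.** *Let $q=o(n)$ and $\bar\omega_n\to0$. Consider all pairs formed by a density $f\in\Theta$ and a process, not necessarily stationary, that satisfies* (C.0$_q$) *and $\omega_n\le\bar\omega_n$.*

*(i) Under* (E), *uniformly over these pairs,*
$$\mathbb E\|\widehat f_n-f\|^2\le(1+o(1))\,\rho\,\Psi_\theta(D_n/\rho).$$

*(ii) Take the Haar basis and $C_f>1$, and suppose that $\bar\omega_n\ln m\to\infty$. For each fixed $x\ge0$, the minimax MISE over the pairs with $D_n\le x\rho$ is $(1+o(1))\rho\,\Psi_\theta(x)$.*

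With $x=\Phi_\theta(v)$ we have
$$\Psi_\theta(x)-(1+x)=2\theta\int_1^vu^{2\theta-2}\,du, \tag{6}$$
which is positive for $x>0$. As $x\to0$, $\Psi_\theta(x)=1+2\sqrt{\theta x}+O(x)$. A small ergodic error thus has a relative cost of order $x$ in equilibrium and of order $\sqrt x$ out of equilibrium. For $\theta=1/2$ and $x=1$, the two risks are asymptotically $2\rho$ and about $3.15\rho$.

## 5. Applications

In this section we assume (E), the process is stationary, and its marginal density belongs to $\Theta$.

### 5.1. Curves Cut from a Continuous Time Process

Let $W$ be a real stationary Markov process with continuous paths and atomless marginal law $\pi$. As in [5, Section 5.3], cut it into curves $\mathbf X_i=(W(i-1+t))_{0\le t\le1}$. Let $\mathcal F_i=\sigma(W(t):t\le i)$.

Given $\mathcal F_{i-1}$, the starting point of $\mathbf X_i$ is known. A $\sigma$-finite measure charges at most countably many of the sets $\{\mathbf x:\mathbf x(0)=z\}$, so (C.0$_1$) fails for every $\nu$.

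Suppose that the time-one transition kernel is $p(z,y)\pi(dy)$, with $p\in L^2(\pi\otimes\pi)$, and that it has norm $\varrho<1$ on the centered functions of $L^2(\pi)$. Then (C.0$_2$) holds with $f_i(\mathbf x)=f(\mathbf x)\,p(W(i-2),\mathbf x(0))$. Summing covariances gives
$$D_n\le\frac{C_f(1+\varrho)}{n(1-\varrho)}\iint p^2\,d\pi\,d\pi .$$
By Theorem 1, the MISE is at most $(1+o(1))\rho(n/2)$.

### 5.2. Long-Range Dependence

Take $q=1$, let $\mathcal F_i$ be generated by the whole past, and assume (C.0$_1$) with $\mathbb E\|f_0\|^2<\infty$. With $\Gamma(h)=\mathbb E\langle f_0-f,f_h-f\rangle$,
$$D_n=\frac1n\sum_{|h|<n}\Big(1-\frac{|h|}n\Big)\Gamma(h).$$
Suppose that $\Gamma(h)\sim c\,h^{-\alpha}$, with $c>0$ and $0<\alpha<1$. If $\alpha\ge\theta$, Theorem 1 bounds the MISE by $(1+o(1))\rho(n)$, although the covariances are not summable. If $\alpha<\theta$, the bound is $(1+o(1))\,2c\,n^{-\alpha}/((1-\alpha)(2-\alpha))$.

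## 6. Concluding Remarks

Formula (5) replaces the bound of [5, Theorem 1] by an exact risk, under a weaker condition on the conditional laws. Theorem 3 measures how much stationarity contributes to it.

Some limits remain. The lower bounds are proved for the Haar basis, and other bases may allow smaller constants. When $D_n\asymp\rho$ and $\omega_n$ does not vanish, we obtain the order of the risk but not its constant. The tuning sequences were chosen for the asymptotic proofs and are very conservative at realistic sample sizes. Adaptation to $q$ and the regression problem are not treated.

## 7. Proofs

### 7.1. Proof of Theorem 1

Constants $C$ and terms $o(\cdot)$ have the uniformity stated in Theorem 1, and $m$ is large. We may suppose that $D_n<\infty$. Lemmas 1–5 do not use stationarity. They assume (E), (C.0$_q$), $f\in\Theta$ and
$$\mathbb E\bar f_n\le2C_f\quad\nu\text{-a.e.} \tag{7}$$
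Write
$$b=\rho+D_n,\qquad \tau^2=\frac{2\theta C_f\ln m}m,\qquad \bar a=a_{\bar h},\qquad d_j=\langle\bar f_n-f,\psi_j\rangle .$$
Then $\rho=R\tau^{2\theta}/\theta$, $\bar a^2\le C\ell/m\le C\tau^2$, and $\sum_j\mathbb Ed_j^2\le D_n$ by Bessel's inequality. If $\varphi$ is nondecreasing and absolutely continuous with $\varphi(0)=0$, Definition 2 gives
$$\sum_{j>j_0}\varphi(|\beta_j|)\le R\int_0^\infty\varphi'(u)\,u^{-r}\,du . \tag{8}$$
In particular, $\sum_{j>j_0}\min(\beta_j^2,\tau^2)\le\rho$.

To handle unbounded conditional densities, we stop their sum separately at each point of $\mathbf S$, a device suggested by the soft local times of [19]. Let
$$\chi_i(\mathbf x)=\mathbb 1\{f_1(\mathbf x)+\dots+f_i(\mathbf x)\le nK\},\qquad g=\frac1n\sum_{i=1}^n\chi_if_i .$$
The random function $\chi_i$ is $\mathcal F_{i-q}$-measurable. Since $z/(z-C_f)^2$ decreases for $z>C_f$,
$$0\le g\le K,\qquad 0\le\bar f_n-g\le\bar f_n\mathbb 1_{\{\bar f_n>K\}}\le\frac{K(\bar f_n-f)^2}{(K-C_f)^2}. \tag{9}$$

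**Lemma 1.** *(a) If the random functions $\varphi_i$ are $\mathcal F_{i-q}$-measurable and $\mathbb E\int\varphi_i^2f_i<\infty$, then*
$$\mathbb E\Big[\frac1n\sum_i\Big(\varphi_i(\mathbf X_i)-\int\varphi_if_i\Big)\Big]^2\le\frac1{mn}\sum_i\mathbb E\int\varphi_i^2f_i .$$
*(b) For every bounded deterministic function $u>-1$, the variable*
$$\mathcal E(u)=\exp\Big\{\frac1q\sum_i\chi_i(\mathbf X_i)\ln\big(1+u(\mathbf X_i)\big)-m\int gu\Big\}$$
*satisfies $\mathbb E\,\mathcal E(u)\le1$.*

**Lemma 2.** *For $j\le N$ there are random variables $V_j$, $U_j^\pm$ and $G_j,S_j\ge0$ such that*
$$Z(\pm\psi_j)=\pm(\beta_j+d_j+V_j)+\sigma U_j^\pm, \tag{10}$$
$$\exp\big(hU_j^\pm-h^2/2\big)\le\mathcal E\big(e^{w(\pm a_h\psi_j)}-1\big),\qquad 1\le h\le\bar h, \tag{11}$$
$$|Y_0(\psi_j)-\beta_j-d_j|\le G_j,\qquad |Z_j-Y_0(\psi_j)|\le2G_j+S_j, \tag{12}$$
$$\sum_{j\le N}\mathbb EV_j^2\le\frac{CD_n}{(\ln m)^{1/4}},\qquad \mathbb EG_j^2\le C\sqrt\ell\,\sigma^2,\qquad S_j^2\le C\tau^2\int\psi_j^2(\bar f_n-f)^2 . \tag{13}$$

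Put $\xi_j(k)=\max_\pm(U_j^\pm-x_j(k))_+$ and $B(k)=\#\{j\le N:\xi_j(k)>0\}$. The next lemma takes the place of independence between coefficients.

**Lemma 3.** *We have $\sum_{j\le N}\mathbb E\xi_j(1)^2\le2(1+\ell)$. With probability at least $1-1/N$, $B(k)\le Mk$ for all $k\le N$.*

**Lemma 4.** *Let $k_*=\lceil b/(\sigma^2M^3)\rceil$. Then $\sigma^2\sum_{j\le N}\mathbb E\xi_j(\widehat k)^2=o(b)$. For every deterministic $T\subset\{1,\dots,N\}$,*
$$\sum_{j\in T}\mathbb E\big(\widehat\beta_j(\widehat k)-\widehat\beta_j(k_*)\big)^2\le C\sqrt\ell\,\sigma^2|T|+o(b).$$

**Lemma 5.** *Let $t_j=\sigma x_j(k_*)$ and $T=\{j\le N:\ j\le j_0\text{ or }|\beta_j|\ge\tau\}$. For $j\le N$, put*
$$A_j=\begin{cases}|\operatorname{st}(\beta_j+d_j,t_j)-\beta_j|,&j\in T,\\ \max(|\beta_j|,|d_j|),&j\notin T.\end{cases}$$
*Then $\max_{j\le N}t_j\le(1+o(1))\tau$, and*
$$\big(\mathbb E\|\widehat f_n-f\|^2\big)^{1/2}\le\Big(\sum_{j\le N}\mathbb EA_j^2\Big)^{1/2}+\big(o(1)+C\sqrt{\eta_n}\big)\sqrt b .$$

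#### 7.1.1. Proof of Theorem 1

Stationarity gives $\mathbb E\bar f_n=f$. Hence (7) holds and $\mathbb Ed_j=0$. Soft thresholding is 1-Lipschitz, and $\beta_j=\operatorname{st}(\beta_j+t_j\operatorname{sgn}\beta_j,t_j)$. Therefore
$$A_j\le|d_j-t_j\operatorname{sgn}\beta_j|,\qquad j\in T .$$
Since $t_j$ is deterministic, the cross term has mean zero and $\mathbb EA_j^2\le\mathbb Ed_j^2+t_j^2$. For $j\notin T$ we have $\mathbb EA_j^2\le\mathbb Ed_j^2+\beta_j^2$. By (8),
$$\sum_{j\le N}\mathbb EA_j^2\le D_n+(1+o(1))\Big(j_0\tau^2+\sum_{j>j_0}\min(\beta_j^2,\tau^2)\Big)\le D_n+(1+o(1))\rho .$$
Lemma 5 and $\eta_n\le1$ yield (4). □

#### 7.1.2. Proof of Lemmas

Put $\gamma(s)=s-w(s)$ and $u(s)=e^{w(s)}-1$. Checking the ranges $s\le0$, $0<s\le1$ and $s>1$ separately gives
$$|w(s)|\le|s|,\qquad \gamma,\kappa\ge0,\qquad \gamma(s)+\kappa(s)\le s^2/2, \tag{14}$$
$$-1<u(s)\le1,\quad |u(s)|\le|s|,\quad u(s)\le s+\kappa(s),\quad |u(s)-s|\le s^2/2 . \tag{15}$$

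**Proof of Lemma 1.** Following Hoeffding [20], split the indices into residue classes modulo $q$. Within a class, the centered terms in (a) are martingale differences. Orthogonality within classes and the Cauchy–Schwarz inequality across classes give (a).

For (b), note that
$$\mathbb E\big[e^{\chi_i(\mathbf X_i)\ln(1+u(\mathbf X_i))}\mid\mathcal F_{i-q}\big]=1+\int\chi_if_iu\le\exp\int\chi_if_iu .$$
So the product of $\exp\{\chi_i(\mathbf X_i)\ln(1+u(\mathbf X_i))-\int\chi_if_iu\}$ over one class has mean at most one. The variable $\mathcal E(u)$ is the geometric mean of these $q$ products, and is at most their arithmetic mean. □

**Proof of Lemma 2.** For $\psi=\pm\psi_j$, let
$$V(\psi)=\frac1n\sum_i(1-\chi_i(\mathbf X_i))\psi(\mathbf X_i)-\int\psi(\bar f_n-g).$$
Put $V_j=V(\psi_j)$ and define $U_j^\pm$ by (10). Lemma 1(a), (E) and (9) give
$$\sum_{j\le N}\mathbb EV_j^2\le\frac{C_0N}m\,\mathbb E\int(\bar f_n-g)\le\frac{C_0NK\,D_n}{m(K-C_f)^2}\le\frac{CD_n}{(\ln m)^{1/4}} .$$

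Let $a=a_h$, so that $ma=h/\sigma$ and $mKa^2=h^2$. Use $Z(\psi)\le Y_h(\psi)$, and apply $w(s)\le s$ to the terms with $\chi_i(\mathbf X_i)=0$. This gives
$$hU_j^\pm-\frac{h^2}2\le\frac1q\sum_i\chi_i(\mathbf X_i)\,w(a\psi(\mathbf X_i))-m\int g\,a\psi-mK\int\kappa(a\psi).$$
Since $0\le g\le K$ and $u(s)\le s+\kappa(s)$, inequality (11) follows.

Next let $\Xi_0(\psi)=Y_0(\psi)-\int\psi\bar f_n$ and, for $h\ge1$,
$$\Xi_h(\psi)=\frac1{na_h}\sum_i\Big(w(a_h\psi(\mathbf X_i))-\int w(a_h\psi)f_i\Big).$$
Put $G_j=\max_{h,\pm}|\Xi_h(\pm\psi_j)|$. By Lemma 1(a), (7) and (14), each $\Xi_h$ has second moment at most $2\sigma^2$. Hence $\mathbb EG_j^2\le2(2\bar h+1)\sigma^2$.

For $h\ge1$ and $a=a_h$,
$$Y_h(\psi)=\int\psi\bar f_n+\Xi_h(\psi)-\frac1a\int\gamma(a\psi)\bar f_n-\frac Ka\int\kappa(a\psi)+\frac{Ka}2 .$$
Using $\bar f_n\le K+|\bar f_n-f|$, (14) and $\|\psi\|=1$, we obtain
$$Z(\psi)\ge\int\psi\bar f_n-G_j-S_j,\qquad S_j=\frac{\bar a}2\int\psi_j^2\,|\bar f_n-f| .$$
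Thus $Y_0(\psi)-2G_j-S_j\le Z(\psi)\le Y_0(\psi)$. Choosing the sign for which $Y_0(\psi)\ge0$ gives (12). The bound on $S_j^2$ is Jensen's inequality for the probability $\psi_j^2\,d\nu$. □

**Proof of Lemma 3.** Fix $k$ and a sign, and omit both from the notation. Let $h_j=\lfloor x_j\rfloor+1\le\bar h$, $u_j=u(\pm a_{h_j}\psi_j)$ and $\pi_j=e^{-x_j^2/2}=\min(1,k/j)$. Since $|h_j-x_j|\le1$, (11) gives
$$e^{h_j(U_j-x_j)}\le e^{1/2}\pi_j\,\mathcal E(u_j). \tag{16}$$
We have $z_+^2\le4e^{-2}e^{hz}$ for $h\ge1$, and $4e^{-3/2}<1$. Hence $\mathbb E(U_j-x_j)_+^2\le\pi_j$. As $\sum_{j\le N}\pi_j\le k(1+\ell)$, the first assertion follows.

For the second, we bound a high moment of $B'=\#\{j\le N:U_j>x_j\}$. By Bessel's inequality, (15), Jensen's inequality and (E), every $F\in L^2(\nu)$ satisfies
$$\sum_{j\le N}\langle F,u_j\rangle^2\le2\bar a^2\|F\|^2+\frac{\bar a^4}2\sum_{j\le N}\int F^2\psi_j^2\le\frac{C\ell^2}m\|F\|^2 . \tag{17}$$

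Let $p=\lceil\sqrt\ell\rceil$. For a tuple $(j_1,\dots,j_p)\in\{1,\dots,N\}^p$, put $F_0=0$ and $F_i=\prod_{l\le i}(1+u_{j_l})-1$. Then
$$F_i=F_{i-1}+(1+F_{i-1})u_{j_i},\qquad 0<1+F_{i-1}\le2^{i-1},$$
so $\|F_i\|\le2^i\bar a$. Call the tuple *good* if $m\int gF_{i-1}u_{j_i}\le1$ for every $i\le p$. This is a random property.

Apply (17) with $F=mgF_{i-1}$. For every outcome and every choice of $j_1,\dots,j_{i-1}$, at most $B_0=C4^p\ell^3$ values of $j_i$ violate the $i$-th condition. Hence at least $(B'-B_0)_+^p$ good tuples consist entirely of indices with $U_j>x_j$.

Since $F_p-\sum_iu_{j_i}=\sum_iF_{i-1}u_{j_i}$, a good tuple satisfies
$$\prod_{i\le p}\mathcal E(u_{j_i})=\mathcal E(F_p)\exp\Big\{\sum_{i\le p}m\int gF_{i-1}u_{j_i}\Big\}\le e^p\,\mathcal E(F_p).$$
Together with (16), this gives
$$(B'-B_0)_+^p\le e^{3p/2}\sum_{j_1,\dots,j_p}\pi_{j_1}\cdots\pi_{j_p}\,\mathcal E(F_p),$$
where the sum runs over all tuples. For each tuple, $F_p$ is deterministic, bounded and greater than $-1$. Lemma 1(b) therefore yields
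$$\mathbb E(B'-B_0)_+^p\le\big(e^{3/2}k(1+\ell)\big)^p .$$
For large $m$ we have $B_0\le M/4$, so
$$\mathbb P(B'>Mk/2)\le\big(4e^{3/2}(1+\ell)/M\big)^p\le N^{-5/2}.$$
A union bound over both signs and $k\le N$ completes the proof. □

**Proof of Lemma 4.** If $|\widehat\beta_j(k)|\ge\sigma$ and $\xi_j(k)=0$, then $|\beta_j+d_j+V_j|\ge\sigma$ by (10). The left side of (2) is thus at most $B(k)+Q$, where
$$Q=\#\{j:|\beta_j|\ge\sigma/3\}+9\sigma^{-2}\sum_{j\le N}(d_j^2+V_j^2).$$
By Definition 2 and (13), $\sigma^2\mathbb EQ\le Cb$.

On the event of Lemma 3, either $\widehat k=1$ or $M^2\widehat k\le M\widehat k+Q$. On this event, therefore, $\widehat k\le1+2Q/M^2$ and $B(\widehat k)\le M\widehat k$. Both $\widehat k$ and $B(\widehat k)$ are always at most $N$. Hence
$$\mathbb E\widehat k\le2+\frac{Cb}{\sigma^2M^2},\qquad \mathbb EB(\widehat k)\le1+M+\frac{Cb}{\sigma^2M}. \tag{18}$$
We have $\xi_j(k)\le\xi_j(1)+\sqrt{2\ell}\,\mathbb 1_{\{\xi_j(k)>0\}}$, so
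$$\sum_j\mathbb E\xi_j(\widehat k)^2\le4(1+\ell)+4\ell\,\mathbb EB(\widehat k).$$
Since $\ell/M\to0$ and $\sigma^2\ell M^2=m^{-1+o(1)}=o(\rho)$, the first assertion follows.

If $\widehat k\ge k_*$, then
$$\big(\widehat\beta_j(\widehat k)-\widehat\beta_j(k_*)\big)^2\le\sigma^2\big(x_j(k_*)^2-x_j(\widehat k)^2\big)\le2\sigma^2\ln(\widehat k/k_*).$$
By Jensen's inequality and (18), $\mathbb E\ln_+(\widehat k/k_*)\le\ln(3+CM)\le C\sqrt\ell$.

If $\widehat k<k_*$, then (2) fails at $k_*$, so fewer than $M^2k_*$ indices have $|\widehat\beta_j(k_*)|\ge\sigma$. Each of them contributes at most $2\sigma^2\ell$, and $2\sigma^2\ell M^2k_*=o(b)$. Every other index contributes at most $\sigma^2$, because $\widehat\beta_j(\widehat k)$ lies between $0$ and $\widehat\beta_j(k_*)$. □

**Proof of Lemma 5.** We have $k_*\ge\rho/(\sigma^2M^3)=m^{1-\theta+o(1)}$ and $N\le m$. Thus $t_j^2\le2\sigma^2(\theta+o(1))\ln m=(1+o(1))\tau^2$.

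*Indices outside $T$.* If $\widehat\beta_j(k)>0$, then (10) gives
$$-|\beta_j|\le\widehat\beta_j(k)-\beta_j\le d_j+V_j+\sigma\xi_j(k).$$
The negative case is symmetric and the zero case is immediate. Hence, for $j\le N$ outside $T$,
$$|\widehat\beta_j(\widehat k)-\beta_j|\le A_j+|V_j|+\sigma\xi_j(\widehat k). \tag{19}$$

*Indices in $T$.* Let $y_j=\operatorname{st}(Y_0(\psi_j),t_j)$. By (12), $|y_j-\beta_j|\le A_j+G_j$ and $|\widehat\beta_j(k_*)-y_j|\le2G_j+S_j$. Also $\widehat\beta_j(k_*)$ lies between $0$ and $y_j$, so $|\widehat\beta_j(k_*)-\beta_j|\le|y_j-\beta_j|+|\beta_j|$. Therefore
$$|\widehat\beta_j(\widehat k)-\beta_j|\le A_j+3G_j+|\widehat\beta_j(\widehat k)-\widehat\beta_j(k_*)|+\min(S_j,|\beta_j|). \tag{20}$$

*Remainders.* We have $|T|\le j_0+R\tau^{-r}$, so $\tau^2|T|\le C\rho$ and $\sqrt\ell\,\sigma^2|T|=o(\rho)$. By (13) and Lemma 4, the terms in (19) and (20) other than $A_j$ and $\min(S_j,|\beta_j|)$ have total mean square $o(b)$. Moreover $\sum_{j>N}\beta_j^2\le LN^{-\theta}=o(\rho)$.

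It remains to bound $\Delta=\sum_{j\in T}\mathbb E\min(S_j^2,\beta_j^2)$, which vanishes if $D_n=0$. First, (13) gives $\Delta\le C\tau^2|T|\omega_n\le C\omega_nb$. Second, (13), (E) and Definition 1 give
$$\Delta\le C\tau^2lD_n+Ll^{-\theta}\qquad\text{for all }l\ge j_0 .$$
With $l=j_0+\lceil\tau^{-2}(\rho/D_n)^{1/(1+\theta)}\rceil$, this becomes
$$\Delta\le C\tau^2D_n+C\rho^{\frac1{1+\theta}}D_n^{\frac\theta{1+\theta}}\le o(b)+Cb\min(D_n/\rho,\ \rho/D_n)^{\theta/2}.$$
Hence $\Delta\le(o(1)+C\eta_n)b$. Parseval's identity and Minkowski's inequality finish the proof. □

### 7.2. Proof of Proposition 1

All the lower bounds use one construction. Let $f$ be a density and $\zeta$ a bounded function with $\int\zeta=0$ and $|\zeta|\le f$. Let $(\varsigma_l)_{l\in\mathbb Z}$ be a centered stationary ergodic sequence of signs. Given the signs, draw independent $\mathbf X'_l$ with densities $f+\varsigma_l\zeta$. With $\Upsilon$ independent and uniform on $\{0,\dots,q-1\}$, put
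$$\mathbf X_i=\mathbf X'_{l(i)},\qquad l(i)=\lceil(i+\Upsilon)/q\rceil . \tag{21}$$

The sequence $(\varsigma_l,\mathbf X'_l)$ is a factor of the product of an ergodic sequence and an i.i.d. sequence, so it is ergodic. The process (21) is a factor of a tower of height $q$ over it. It is therefore stationary and ergodic, with marginal density $f$.

Since $l(i-q)=l(i)-1$, condition (C.0$_q$) holds for the natural filtration, with $f_i=f+\zeta\,\mathbb E[\varsigma_{l(i)}\mid\mathcal F_{i-q}]$. Consequently
$$D_n\le\|\zeta\|^2,\qquad \omega_n\le\|\zeta\|_\infty^2 . \tag{22}$$
Both (C.0$_q$) and (22) remain true after conditioning on $\varsigma_1=-1$.

For the proposition, take $q=1$, $f=1$ and $\zeta=\psi_2/2$. Consider a Markov chain consisting of a counter and a sign. At each step the counter decreases by one and the sign is kept, unless the counter equals $1$. In that case the sign is redrawn fairly, and the counter is redrawn independently from the law whose mass on $\{l,l+1,\dots\}$ is $1/(l\ln^2(el))$.

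This chain is irreducible and positive recurrent, so its stationary version is ergodic. The stationary probability that the counter equals $l$ is proportional to $1/(l\ln^2(el))$. Thus
$$p_n:=\mathbb P(\varsigma_1=\dots=\varsigma_n=1)\ge c'/\ln n .$$

Let $\mathbb P$ be the law of (21) with these signs, and let $\mathbb Q$ be the i.i.d. law with density $1+\zeta$. To check (C.1) under $\mathbb P$, we use Breiman's ergodic theorem [21]: if uniformly bounded variables $g_i$ converge almost surely to $g_\infty$, and $\mathsf T$ is an ergodic measure-preserving map, then $n^{-1}\sum_{i\le n}g_i\circ\mathsf T^i\to\mathbb Eg_\infty$ almost surely. By martingale convergence it applies to $g_i=\mathbb E[\varsigma_0\mid\mathbf X_{-i},\dots,\mathbf X_{-1}]$. It gives $\sup_{\mathbf x}|\bar f_n-f|\to0$ almost surely, and also in $L^2$ by boundedness.

On $\sigma(\mathbf X_1,\dots,\mathbf X_n)$ we have $\mathbb P\ge p_n\mathbb Q$. The sum of the two risks is therefore at least
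$$p_n\,\mathbb E_{\mathbb Q}\big[\|\widetilde f_n-1\|^2+\|\widetilde f_n-1-\zeta\|^2\big]\ge p_n\|\zeta\|^2/2=p_n/8 .\qquad\square$$

### 7.3. Proof of Theorem 2

We identify $\mathbf S$ with $[0,1)$ and use a sparse prior of the kind introduced in [13]. Fix $v\ge1$, $\epsilon\in(0,1/4)$, $c\in(1,C_f)$ and an integer $I\ge2$. Terms $o(1)$ may now depend on these numbers.

Let $f^\circ$ be the density equal to $c$ on $[0,2^{-k_0})$ and constant elsewhere. It has $k_0$ nonzero wavelet coefficients. Their indices are at most $2^{k_0}$, and their squares sum to at most $c^22^{-k_0}$. We can therefore fix $k_0$ so large that $f^\circ\ge1/2$ and $f^\circ\in\mathcal B_\infty^{\theta/2}(L/2)\cap\mathcal W^r(\epsilon R)$. The wavelet $\psi_4$, supported on $[1/2,1)$, is orthogonal to $f^\circ$.

Choose a level $k_n$ with $2^{k_n}\asymp m/(\ln m)^2$. Let $\Lambda$ index the wavelets of this level supported in $[0,2^{-k_0})$. Put
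$$\lambda^2=2(1-\epsilon)\theta c\,\frac{\ln m}m,\qquad z_i=\frac{vi}I .$$
Let $(\mu_j)_{j\in\Lambda}$ be i.i.d. on $\{\lambda z_0,\dots,\lambda z_I\}$, with
$$\mathbb P(\mu_j\ge\lambda z_i)=(1-3\epsilon)R(\lambda z_i)^{-r}/|\Lambda|=m^{-\theta+o(1)},\qquad 1\le i\le I .$$
Then
$$\sum_{j\in\Lambda}\mathbb E\mu_j^2=(1-3\epsilon)R\lambda^{2\theta}\sum_{i=1}^I(z_i^2-z_{i-1}^2)z_i^{-r}, \tag{23}$$
and the last sum tends to $\int_0^v2z^{1-r}dz=v^{2\theta}/\theta$ as $I\to\infty$.

Let $\mathcal A$ be the event that $\#\{j:\mu_j\ge u\}\le(1-2\epsilon)Ru^{-r}$ for all $u>0$. It suffices to check this at $u=\lambda z_1,\dots,\lambda z_I$. There the counts are binomial with means $m^{1-\theta+o(1)}$, so Chernoff's bound gives $\mathbb P(\mathcal A^c)=o(\rho)$.

Consider
$$f=f^\circ+\sum_{j\in\Lambda}\mu_j\psi_j+\mu_*\psi_4,\qquad |\mu_*|=o(1). \tag{24}$$
Since $\lambda^22^{k_n}=O(1/\ln m)$, we have $\|f-f^\circ\|_\infty=o(1)$. So $f$ is a density bounded by $C_f$. On $\mathcal A$ it belongs to $\Theta$ for large $m$. Indeed, its weak Besov radius is at most $(1-\epsilon)R+|\mu_*|^r$. Its Besov radius is at most
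$$L/2+2^{(k_n+1)\theta}R(v\lambda)^{2\theta}/\theta+4\mu_*^2=L/2+o(1).$$
Clipping an estimator to $[0,C_f]$ does not increase its loss and bounds the loss by $C_f^2$. Discarding $\mathcal A^c$ thus changes the Bayes risks below by $o(\rho)$.

Put $n'=\lceil n/q\rceil+1\sim m$. The sample (21) is a function of $\Upsilon$ and $\mathbf X'_1,\dots,\mathbf X'_{n'}$.

**Lemma 6.** *Let $y$ be independent of $\mu$, with $|y|\le1/4$. Given $(\mu,y)$, let $\mathbf X_1',\dots,\mathbf X'_{n'}$ be i.i.d. with density $f^\circ+\sum_{j\in\Lambda}\min(\mu_j,\lambda)\psi_j+y\psi_4$. Then all estimators $\widetilde\mu_j$, possibly randomized, satisfy*
$$\sum_{j\in\Lambda}\mathbb E(\widetilde\mu_j-\mu_j)^2\ge(1-\epsilon)^2(1-o(1))\sum_{j\in\Lambda}\mathbb E\mu_j^2 .$$

#### 7.3.1. Proof of Theorem 2

The upper bounds follow from Theorem 1. In the case $\delta_n/\rho\to\infty$, processes with $D_n\le\sqrt{\rho\delta_n}$ have risk $o(\delta_n)$, and the others have $\eta_n\le(\rho/\delta_n)^{\theta/4}\to0$.

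For the lower bound take $v=1$. Let $\mu_*$ be independent of $\mu$ and uniform on $\{2i\sqrt{\delta_n}:1\le i\le I\}$. Use (21) with the density (24) and $\zeta=\sqrt{\delta_n}\,\psi_4$. For the signs, take an independent stationary symmetric Markov chain with switching probability $n'^{-2}$. By (22), $D_n\le\delta_n$ and $\omega_n\le2\delta_n$. On $\mathcal A$, the process therefore belongs to the class.

The event $\{\varsigma_1=\dots=\varsigma_{n'}\}$ has probability $1-o(1)$ and is independent of $(\mu,\mu_*,\varsigma_1)$. Conditionally on it, we are in the setting of Lemma 6 with $y=\mu_*+\varsigma_1\sqrt{\delta_n}$.

The data then depend on $\mu_*$ only through $y$. With probability $1-1/I$, the value of $y$ leaves two equally likely values of $\mu_*$, at distance $2\sqrt{\delta_n}$. So the coefficient of $\psi_4$ contributes at least $(1-1/I)\delta_n$ to the conditional Bayes risk. By Bessel's inequality,
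$$\mathcal R_n\ge(1-o(1))\Big[(1-\epsilon)^2\sum_{j\in\Lambda}\mathbb E\mu_j^2+(1-1/I)\delta_n\Big]-o(\rho).$$
Divide by $\rho+\delta_n$, insert (23), and take the lower limit in $n$. Then let $I\to\infty$, $c\uparrow C_f$ and $\epsilon\downarrow0$. □

#### 7.3.2. Proof of Lemma 6

Fix $j\in\Lambda$, and let $\mathbb P_u$ be the law of the data given $\mu_j=u$. The support of $\psi_j$ is disjoint from those of the other perturbations. With $u'=\min(u,\lambda)$, it follows that
$$\frac{d\mathbb P_u}{d\mathbb P_0}=\mathcal L_u=\prod_{l\le n'}\big(1+u'\psi_j(\mathbf X'_l)/c\big),$$
and that the factors are i.i.d. under $\mathbb P_u$. Since $\int\psi_j=0$ and $\|u'\psi_j\|_\infty\to0$, a Taylor expansion gives
$$\mathbb E_u\ln\mathcal L_u=(1+o(1))\frac{n'u'^2}{2c}\le(1-\epsilon+o(1))\theta\ln m,\qquad \operatorname{Var}_u\ln\mathcal L_u=O(\ln m).$$
By Chebyshev's inequality, $\mathbb P_u(\mathcal L_u>m^{(1-\epsilon/2)\theta})=o(1)$, uniformly in $j$ and $u$.

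Let $\alpha=\mathbb P_0(|\widetilde\mu_j|>\epsilon\lambda z_1)$. Then $\mathbb P_u(|\widetilde\mu_j|>\epsilon\lambda z_1)\le o(1)+m^{(1-\epsilon/2)\theta}\alpha$. Consequently
$$\mathbb E(\widetilde\mu_j-\mu_j)^2\ge\mathbb P(\mu_j=0)(\epsilon\lambda z_1)^2\alpha+(1-\epsilon)^2\,\mathbb E\mu_j^2\,\big(1-o(1)-m^{(1-\epsilon/2)\theta}\alpha\big).$$
As $\mathbb E\mu_j^2\le\lambda^2m^{-\theta+o(1)}$, the total coefficient of $\alpha$ is nonnegative for large $m$. Drop it and sum over $j$. □

### 7.4. Proof of Theorem 3

*(i)* We have $\mathbb E\bar f_n\le C_f+\sqrt{\bar\omega_n}$, so (7) holds for large $n$. Also $\eta_n\le\bar\omega_n\to0$, and $b\le\rho\Psi_\theta(D_n/\rho)$ by (6). By Lemma 5, it suffices to bound $\sum_j\mathbb EA_j^2$.

The value $\operatorname{st}(z,t)$ lies between $0$ and $z$, at distance at most $t$ from $z$. Since $|\beta_j|<\tau$ for $j\le N$ outside $T$, all $j\le N$ satisfy
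$$A_j\le(1+o(1))A_j',\qquad A'_j=\max\big\{|d_j|,\ \min(|\beta_j|,\tau+|d_j|)\big\}.$$
If $D_n=0$, then (8) finishes the proof. Otherwise choose $v>1$ with $\Phi_\theta(v)=D_n/\rho$, and let $c_v=v/(v-1)$.

The function $\varphi_0(z)=z^2-c_v(z-\tau)_+^2$ increases on $[0,v\tau]$ and decreases afterwards. Put $\varphi(z)=\varphi_0(\min(z,v\tau))\ge0$. For $z=\min(|\beta_j|,\tau+|d_j|)$ we have $|d_j|\ge(z-\tau)_+$, so
$$z^2-c_vd_j^2\le\varphi_0(z)\le\varphi(|\beta_j|).$$
Since $c_v>1$, it follows that $A_j'^2\le c_vd_j^2+\varphi(|\beta_j|)$. By (8),
$$\sum_{j>j_0}\varphi(|\beta_j|)\le R\int_0^{v\tau}\big(2u-2c_v(u-\tau)_+\big)u^{-r}du=\rho v^{2\theta}-c_vD_n .$$
For $j\le j_0$ use $A'_j\le|d_j|+\tau$ instead. Minkowski's inequality gives
$$\Big(\sum_{j\le N}\mathbb EA_j'^2\Big)^{1/2}\le(\rho v^{2\theta})^{1/2}+\tau\sqrt{j_0}.$$
As $\tau^2=o(\rho)$, this proves (i).

*(ii)* The upper bound follows from (i), since $\Psi_\theta$ is increasing. For the lower bound, use the prior of Section 7.3 with $\Phi_\theta(v)=x$ and $\mu_*=0$. Take
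$$\zeta=\sum_{j\in\Lambda}(\mu_j-\lambda)_+\psi_j .$$
Use (21) with the Markov signs of Section 7.3.1, conditioned on $\varsigma_1=-1$. This is an ergodic system with invariant density $f$, started out of equilibrium.

We have $\|\zeta\|_\infty^2=O(1/\ln m)\le\bar\omega_n$ for large $n$. On $\mathcal A$, since $\lambda\le\tau$,
$$\|\zeta\|^2\le R\int_\lambda^{v\lambda}2(u-\lambda)u^{-r}du=\frac R\theta\lambda^{2\theta}\Phi_\theta(v)\le x\rho .$$
By (22), the pair belongs to the class.

With probability $1-o(1)$, independently of $\mu$, the sign does not switch up to time $n'$. The variables $\mathbf X'_1,\dots,\mathbf X'_{n'}$ are then i.i.d. with density $f-\zeta$, which is the setting of Lemma 6 with $y=0$. Apply that lemma and (23), divide by $\rho$, and take the lower limit in $n$. Letting $I\to\infty$, $c\uparrow C_f$ and $\epsilon\downarrow0$ gives the lower bound $v^{2\theta}=\Psi_\theta(x)$. □

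## References

1. Goh, S.S. Wavelet bases for Hilbert spaces of functions. *Complex Var. Elliptic Equ.* **2007**, *52*, 245–260.
2. Chesneau, C.; Kachour, M.; Maillot, B. Nonparametric estimation for functional data by wavelet thresholding. *REVSTAT* **2013**, *11*, 211–230.
3. Donoho, D.L.; Johnstone, I.M.; Kerkyacharian, G.; Picard, D. Density estimation by wavelet thresholding. *Ann. Statist.* **1996**, *24*, 508–539.
4. Kerkyacharian, G.; Picard, D. Thresholding algorithms, maxisets and well-concentrated bases. *Test* **2000**, *9*, 283–344.
5. Didi, S.; Al Harby, A.; Bouzebda, S. Wavelet density and regression estimators for functional stationary and ergodic data: Discrete time. *Mathematics* **2022**, *10*, 3433.
6. Didi, S.; Bouzebda, S. Wavelet density and regression estimators for continuous time functional stationary and ergodic processes. *Mathematics* **2022**, *10*, 4356.
7. Krengel, U. On the speed of convergence in the ergodic theorem. *Monatsh. Math.* **1978**, *86*, 3–6.
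8. Adams, T.M.; Nobel, A.B. On density estimation from ergodic processes. *Ann. Probab.* **1998**, *26*, 794–804.
9. Gannaz, I.; Wintenberger, O. Adaptive density estimation under weak dependence. *ESAIM Probab. Stat.* **2010**, *14*, 151–172.
10. Asin, N.; Johannes, J. Adaptive non-parametric estimation in the presence of dependence. arXiv:1602.00531.
11. Lerasle, M. Optimal model selection for density estimation of stationary data under various mixing conditions. *Ann. Statist.* **2011**, *39*, 1852–1877.
12. Hall, P.; Hart, J.D. Convergence rates in density estimation for data from infinite-order moving average processes. *Probab. Theory Related Fields* **1990**, *87*, 253–274.
13. Johnstone, I.M. Minimax Bayes, asymptotic minimax and sparse wavelet priors. In *Statistical Decision Theory and Related Topics V*; Springer: New York, 1994; pp. 303–326.
14. Abramovich, F.; Benjamini, Y.; Donoho, D.L.; Johnstone, I.M. Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* **2006**, *34*, 584–653.
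15. Jiang, W.; Zhang, C.-H. Adaptive threshold estimation by FDR. arXiv:1312.7840.
16. Catoni, O. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* **2012**, *48*, 1148–1185.
17. Juditsky, A.B.; Nemirovski, A.S. Nonparametric estimation by convex programming. *Ann. Statist.* **2009**, *37*, 2278–2300.
18. Chao, P.; Dobriban, E. Statistical estimation under distribution shift: Wasserstein perturbations and minimax theory. arXiv:2308.01853.
19. Popov, S.; Teixeira, A. Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.* **2015**, *17*, 2545–2593.
20. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **1963**, *58*, 13–30.
21. Breiman, L. The individual ergodic theorem of information theory. *Ann. Math. Statist.* **1957**, *28*, 809–811.
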